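# The likelihood of top k eigenvectors and the information in a principal subspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exact law of the top $k$ sample eigenvectors of a $p\times p$ Wishart matrix is studied as a likelihood for the population covariance matrix $\Sigma$, for $1\le k<p$ and any sample size $n\ge k$. The log-likelihoods of the eigenvectors and of their span are shown to be geodesically concave. A quantitative form of this concavity implies that the span alone carries as much Fisher information as $\min(k,p-k)/55$ complete observations about every feature of $\Sigma$ except its scale, including the discarded components. The bound is uniform in $n$, $p$ and $\Sigma$, and is sharp up to an absolute constant. A necessary and sufficient condition is also obtained for several principal subspaces to have a unique maximum likelihood estimate. Concavity and an existence criterion were known for $n=k$, where the principal subspace is the span of the data.

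## 1. Introduction

Principal component analysis replaces a sample by a few directions, and sometimes nothing else is reported. In the distributed procedure of Fan, Wang, Wang and Zhu [8], for example, each machine transmits its leading eigenvectors without the eigenvalues. These directions are normally treated as estimates of the population directions. Their exact density, recently derived by Shimizu and Wang [12], involves the entire population covariance matrix, however, and can be read as a likelihood for it. We therefore ask how much a sample principal subspace says about the whole covariance matrix, and whether its likelihood can recover the part that was discarded.

### 1.1. Statistical setting and earlier work

Let the $n$ rows of $X$ be independent $N_p(0,\Sigma)$ vectors, with $\Sigma$ positive definite. Let $h_1,h_2,\dots$ be the eigenvectors of $S=X'X\sim W_p(n,\Sigma)$ in decreasing order of the eigenvalues. Fix $1\le k<p$ and a known integer $n\ge k$, so that $S$ may be singular. Put
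$$
m=p-k,\qquad \nu=n+m,\qquad \kappa=\min(k,m),\qquad A=\Sigma^{-1}.
$$
We identify a subspace with its orthogonal projector and write $P=\sum_{i\le k}h_ih_i'\in\mathbb G(p,k)$. The density of $P$ relative to the invariant probability measure is $g(P;\Sigma)$. It is unchanged when $\Sigma$ is multiplied by a scalar, so only the *shape* $\Sigma/|\Sigma|^{1/p}$ can be estimated.

The geodesics through $\Sigma$ for the affine invariant metric are
$$
\Sigma_t=\Sigma^{1/2}e^{-tT}\Sigma^{1/2},\qquad T=T'. \tag{1}
$$
Put $\ell(t)=-\log g(P;\Sigma_t)$. The Fisher information in the direction $T$ is
$$
\mathcal I_\Sigma(T)=E\,\ell'(0)^2=E\,\ell''(0).
$$
For one complete $N_p(0,\Sigma)$ observation, the corresponding value is $\|T\|^2/2$. Here $\|\cdot\|$ is the Frobenius norm. The operator norm is written $\|\cdot\|_{\rm op}$.

When $n=k$, the subspace $P$ is the row space of $X$. Its law is the angular Gaussian law for $k=1$, studied by Tyler [14], and the matrix angular Gaussian law of Chikuse [4] in general. Auderset, Mazza and Ruh [2, 3] proved geodesic concavity of these log-likelihoods and characterized the samples with a unique maximum likelihood estimate. At the other extreme, the limit theorem of Anderson [1] shows that, as $n\to\infty$, the fluctuations of the eigenvectors depend on ratios of population eigenvalues. For finite $n\ge p$, Shimizu and Wang [12] give a convergent series for $g$ and use it to test a subspace when the eigenvalue ratio is specified. For $n>k$, we know of no published concavity theorem, uniform information bound or existence criterion.

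### 1.2. The ordering constraint and our contribution

For $n>k$, a linear transformation of the data does not carry one principal subspace to the other, so the problem cannot be reduced to $\Sigma=I$. Moreover, $g$ is an integral over retained and discarded eigenvalues, which are coupled by their ordering and by a Vandermonde factor. We prove three results.

1. The function $\Sigma\mapsto\log g(P;\Sigma)$ is geodesically concave for every $P$. The same is true of the log-likelihood of $h_1,\dots,h_k$ (Theorem 3.3).

2. For all $n$, $p$ and $k$ as above (Theorem 4.1),
$$
\frac{\kappa}{110}\ \le\ \inf_{\Sigma}\ \inf_{\operatorname{tr}T=0,\ \|T\|=1}\mathcal I_\Sigma(T)\ \le\ \kappa .
$$

3. Subspaces $P_1,\dots,P_N$ have a unique maximum likelihood shape if and only if $\sum_i\delta(P_i,F)<0$ for every subspace $0\ne F\ne\mathbb R^p$ (Theorem 5.2). Here
$$
\delta(P,F)=\nu\dim(P\cap F)-n\dim F+(n-k)(\dim F-k)\,\mathbf 1\{P\subset F\}. \tag{2}
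$$

The second result needs no eigengap or condition number assumption. For $k\le p/2$, it says that a $k$-dimensional principal subspace is worth a fixed fraction of $k$ complete observations in every direction. This includes the covariance among the weakest components, however small they are.

The proof has three steps. We first write the density as an average over independent Wishart blocks and show that it is log-concave in the logarithms of their population eigenvalues. A supporting hyperplane argument then bounds the observed information below by commutators. Finally, we apply this bound both to $T$ and to the off-diagonal directions in an eigenbasis of $T$, and compare the two results.

### 1.3. Comparison with the matrix angular Gaussian law

For $n=k$, the density is $|A|^{k/2}|U'AU|^{-p/2}$, where $U$ is an orthonormal basis of $P$ [3, 4]. Affine equivariance makes the information independent of $\Sigma$, so uniformity is automatic in that case. Formula (2) becomes $p\dim(P\cap F)-k\dim F$, and the third result reduces to [3, Corollary 1].

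For $n>k$, the existence condition is weaker. In particular, $p$ leading eigenvectors almost surely determine an estimate as soon as $n\ge2$, whereas Tyler's estimate requires $p+1$ directions.

Section 2 collects the convexity tools. Section 3 proves geodesic concavity, Section 4 treats the Fisher information, and Section 5 treats maximum likelihood estimation.

## 2. Majorization and Broken-Arrow Matrices

The results of this section are auxiliary. They combine the recursive Wishart model of Dubbs, Edelman, Koev and Venkataramana [7] with Prékopa's theorem [11], which states that a marginal of a log-concave function is log-concave. The use of logarithmic coordinates is familiar from work on the (B) conjecture [5].

### 2.1. Symmetric log-concave functions

For $u,v\in\mathbb R^r$, write $u\prec_w v$ if, for every $h$, the sum of the $h$ largest entries of $u$ is at most that of $v$. Write $u\prec v$ if the total sums also agree.

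**Lemma 2.1.** *Let $\Psi\ge0$ be symmetric and log-concave on $\mathbb R^r$. Then $u\prec v$ implies $\Psi(u)\ge\Psi(v)$. If $\Psi$ is nonincreasing in each coordinate, $u\prec_w v$ suffices.*

*Proof.* If $u\prec v$, then $u$ is a convex combination of permutations of $v$. If $u\prec_w v$, then $u\le\tilde u\prec v$ for some $\tilde u$. See [9] for both facts. ∎

### 2.2. Broken-arrow matrices

A broken-arrow matrix has size $r\times(j+1)$, where $r\in\{j,j+1\}$ and $r\ge1$. Its nonzero entries occupy the positions $(a,a)$, $a\le j$, and the whole last column. Let $B(u)$ be the matrix of this pattern with nonzero entries $e^{u_i/2}$. Let $L(u)\in\mathbb R^r$ list the logarithms of the eigenvalues of $B(u)B(u)'$ in decreasing order.

**Lemma 2.2.** *For $0\le\theta\le1$,*
$$
L((1-\theta)u+\theta v)\prec_w(1-\theta)L(u)+\theta L(v).
$$
*If $B$ is square, $\prec_w$ can be replaced by $\prec$.*

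*Proof.* The first $h$ entries of $L(u)$ sum to $2\log\|\wedge^hB(u)\|_{\rm op}$. Any complex phases on the nonzero entries can be removed by diagonal unitary factors. Indeed, row factors make the last column positive, and column factors then correct the remaining entries.

Thus the norm of the entire function $z\mapsto\wedge^hB((1-z)u+zv)$ depends only on $\operatorname{Re}z$. By Hadamard's three-lines theorem, this norm is log-convex on the real axis. If $B$ is square, it is triangular, and the sum of all entries of $L(u)$ is linear in $u$. ∎

### 2.3. Wishart averages

For a positive semidefinite matrix $S$, let $l(S)$ be the vector of logarithms of its positive eigenvalues.

**Lemma 2.3.** *Let $q,f\ge1$ be integers. Let $\Psi(l,z)\ge0$ be bounded, continuous and log-concave on $\mathbb R^{\min(q,f)}\times\mathbb R^d$, and symmetric in $l$. If $f<q$, assume also that $\Psi$ is nonincreasing in each coordinate of $l$. Then*
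$$
(t,z)\mapsto E\,\Psi(l(S),z),\qquad S\sim W_q\bigl(f,\operatorname{diag}(e^{t_1},\dots,e^{t_q})\bigr),
$$
*is log-concave.*

*Proof.* The positive eigenvalues of $S$ are those of $\sum_{j\le q}y_jy_j'$, with independent $y_j\sim N_f(0,e^{t_j}I)$. Set $\Psi_q(l,t,z)=\Psi(l,z)$. For $j=q-1,\dots,0$ and $l\in\mathbb R^{\min(j,f)}$, define
$$
\Psi_j(l,t,z)=E\,\Psi_{j+1}\bigl(l(D_l+y_{j+1}y_{j+1}'),t,z\bigr),
$$
where $D_l$ is the $f\times f$ diagonal matrix with entries $e^{l_a}$ followed by zeros. Rotation invariance of $y_{j+1}$ shows that each $\Psi_j$ is symmetric in $l$ and that $\Psi_0(t,z)=E\Psi(l(S),z)$. If $\Psi$ is nonincreasing in $l$, so is each $\Psi_j$, by monotonicity of eigenvalues.

Rotate the part of $y_{j+1}$ in the kernel of $D_l$ onto one axis, and change signs of coordinates. This gives
$$
l(D_l+y_{j+1}y_{j+1}')=L(l,\ t_{j+1}\mathbf 1+\xi),
$$
where the second argument describes the last column of a broken-arrow matrix. The coordinates of $\xi$ are logarithms of independent chi-squared variables. There are $\min(j,f)$ with one degree of freedom and, if $j<f$, one more with $f-j$ degrees of freedom. The density of $\xi$ is log-concave.

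The broken-arrow matrix is square when $j<f$, and hence at every step if $f\ge q$. Therefore, if $\Psi_{j+1}$ is log-concave, Lemmas 2.1 and 2.2 show that the integrand defining $\Psi_j$ is jointly log-concave in $(l,t,z,\xi)$. Prékopa's theorem and backward induction complete the proof. ∎

## 3. Geodesic Concavity of the Eigenvector Likelihood

We treat frames and subspaces together. Fix $0=d_0<d_1<\dots<d_s=p$, with $s\ge2$ and $d_{s-1}\le n$. For $j<s$, let $P^{(j)}$ be the span of the $h_i$ with $d_{j-1}<i\le d_j$. Let $P^{(s)}$ be the orthogonal complement of these spaces.

In this section, $g(\underline P;\Sigma)$ denotes the density of the flag $\underline P=(P^{(1)},\dots,P^{(s)})$ relative to the invariant probability measure, and $\ell(t)=-\log g(\underline P;\Sigma_t)$. A single cut at $k$ gives the principal subspace. Cuts at $1,\dots,k$ give the eigenvectors $h_1,\dots,h_k$ up to sign.

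Let $U_j$ be an orthonormal basis of $P^{(j)}$, and put
$$
k_j=d_j-d_{j-1},\qquad n_j=n+p-d_j-d_{j-1},\qquad A_j=U_j'AU_j.
$$
Then $n_j>k_j$ for $j<s$, and $n_s\ge0$. A Wishart matrix with no degrees of freedom is zero.

### 3.1. Separation into Wishart blocks

Define
$$
\Omega(S_1,\dots,S_s)=\prod_{i<j}\ \prod_{\lambda\in\operatorname{spec}S_i}\ \prod_{\mu\in\operatorname{spec}S_j}\Bigl(1-\frac\mu\lambda\Bigr)_+ .
$$
Let $\Theta=E\,\Omega(S_1,\dots,S_s)$ for independent $S_j\sim W_{k_j}(n_j,A_j^{-1})$. Clearly $0<\Theta\le1$.

**Lemma 3.1.** *There is a constant $c>0$, independent of $\underline P$ and $\Sigma$, such that*
$$
g(\underline P;\Sigma)=c\,|A|^{n/2}\,\Theta\prod_{j=1}^s|A_j|^{-n_j/2}. \tag{3}
$$
*As a function of $(A_1,\dots,A_s)$, the factor $\Theta\prod_j|A_j|^{-n_j/2}$ is the Laplace transform of a positive measure on tuples of positive semidefinite matrices.*

*Proof.* First take $\Sigma=I$. The eigenvector matrix can then be taken Haar distributed and independent of the eigenvalues. The $r=\min(n,p)$ ordered positive eigenvalues have density proportional to
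$$
\prod_a\lambda_a^{(|n-p|-1)/2}e^{-\lambda_a/2}\prod_{a<b}(\lambda_a-\lambda_b).
$$
See [10, Section 3.2], applied to $XX'$ when $n<p$.

Write $\lambda_a-\lambda_b=\lambda_a(1-\lambda_b/\lambda_a)$ whenever $a<b$ belong to different blocks. In block $j<s$, the exponent of $\lambda_a$ becomes
$$
(|n-p|-1)/2+r-d_j=(n_j-k_j-1)/2.
$$
The last block has $\min(n_s,k_s)$ positive eigenvalues, and $|n_s-k_s|=|n-p|$. Consequently, given $\underline P$, we have $S=\sum_jU_jS_jU_j'$, where $(S_1,\dots,S_s)$ has density $c\,\Omega$ relative to $\bigotimes_jW_{k_j}(n_j,I)$.

The likelihood ratio of the data under $\Sigma$ and $I$ is $|A|^{n/2}\exp\{-\operatorname{tr}[(A-I)S]/2\}$. Its conditional expectation is
$$
g(\underline P;\Sigma)=c\,|A|^{n/2}\,E\Bigl[\Omega\prod_j\exp\{-\operatorname{tr}[(A_j-I)S_j]/2\}\Bigr],
$$
with independent $S_j\sim W_{k_j}(n_j,I)$. This gives the Laplace transform representation. Changing the covariance of each block to $A_j^{-1}$ gives (3). ∎

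In particular, $g$ is positive and real analytic in $(\underline P,\Sigma)$. The sample space is compact, so expectations can be differentiated under the integral sign.

### 3.2. Convexity in the compressed spectra

Let $x_j\in\mathbb R^{k_j}$ contain the logarithms of the eigenvalues of $A_j$, and let $x=(x_1,\dots,x_s)$. Formula (3) reads
$$
-2\log g=\psi(x)-n\log|A|-2\log c,\qquad
\psi(x)=\sum_{j,a}n_jx_{ja}-2\log\Theta(x). \tag{4}
$$
Put $w_{ja}=\partial\psi/\partial x_{ja}$.

**Lemma 3.2.** *The function $\psi$ is smooth, convex, and symmetric within each block, and $w_{ja}\ge0$. For a single cut at $k$,*
$$
w_{1a}\ge\nu,\qquad w_{2b}\le n-k. \tag{5}
$$

*Proof.* Symmetry is clear. Smoothness and $w_{ja}\ge0$ follow from the Laplace transform representation.

The function $u\mapsto(1-e^u)_+$ is log-concave. Hence $\Omega$ is log-concave in $(l(S_1),\dots,l(S_s))$. It is symmetric within blocks and nonincreasing in the last block, which is the only one that can be singular. Apply Lemma 2.3 to the last block, unless it is zero, and then to the other blocks in turn. It follows that $\Theta$ is log-concave in $x$.

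For (5), note that $n_1=\nu$ and $n_2=n-k$. The eigenvalues of $S_j$ can be realized as those of $W_j^{1/2}\operatorname{diag}(e^{-x_{ja}})W_j^{1/2}$, with $W_j\sim W_{k_j}(n_j,I)$. They are nonincreasing in each $x_{ja}$. Thus $\Theta$ is nonincreasing in $x_1$ and nondecreasing in $x_2$. ∎

### 3.3. Differentiation along a geodesic

Choose $U_j$ so that $A_j$ is diagonal, with $x_{j1}\ge\dots\ge x_{jk_j}$, and denote its columns by $u_{ja}$. For each fixed $j$, the vectors
$$
v_{ja}=e^{-x_{ja}/2}A^{1/2}u_{ja}
$$
are orthonormal. Define
$$
M_j=\sum_aw_{ja}v_{ja}v_{ja}',\qquad M=\sum_jM_j.
$$
Symmetry and convexity give $w_{j1}\ge\dots\ge w_{jk_j}$, with equal weights at equal eigenvalues. Hence $M_j$ does not depend on the choice of $U_j$.

For a symmetric matrix $K$ with eigenvalues $\mu_a$ and orthonormal eigenvectors $v_a$, put
$$
Q(K,T)=\sum_{a,b=1}^p|\mu_a-\mu_b|\,(v_a'Tv_b)^2.
$$
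Finally, let $W=A^{1/2}SA^{1/2}$, so that $W\sim W_p(n,I)$.

**Theorem 3.3 (Geodesic concavity).** *For every flag $\underline P$, every $\Sigma$ and every symmetric $T$,*
$$
\ell'(0)=\frac12\operatorname{tr}[T(M-nI)],\qquad
\ell''(0)\ge\frac14\sum_{j=1}^sQ(M_j,T). \tag{6}
$$
*In particular, $\log g(\underline P;\cdot)$ is geodesically concave. Moreover, $M=E[W\mid\underline P]$ and $\operatorname{tr}M=np$.*

*Proof.* Let $x_j(t)$ list the log-eigenvalues of $U_j'\Sigma_t^{-1}U_j$ in decreasing order, and let $V_{jh}=(v_{j1},\dots,v_{jh})$. By interlacing, the product of the $h$ largest eigenvalues is at least the leading principal minor of order $h$. Thus
$$
\sum_{a\le h}\{x_{ja}(t)-x_{ja}\}\ge\log|V_{jh}'e^{tT}V_{jh}|.
$$
By convexity,
$$
\psi(x(t))-\psi(x)\ge\sum_{j,a}w_{ja}\{x_{ja}(t)-x_{ja}\}.
$$
Set $w_{ja}=0$ for $a>k_j$. All differences $w_{jh}-w_{j,h+1}$ are nonnegative, so summation by parts and (4) give
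$$
2\{\ell(t)-\ell(0)\}\ge-nt\operatorname{tr}T+\sum_j\sum_{h\le k_j}(w_{jh}-w_{j,h+1})\log|V_{jh}'e^{tT}V_{jh}|.
$$
Both sides are smooth on $\mathbb R$ and vanish at zero. Their first derivatives at zero therefore agree, and their second derivatives satisfy the same inequality.

For each $j$, complete the $v_{ja}$ to an orthonormal basis of $\mathbb R^p$. The first two derivatives of $\log|V_{jh}'e^{tT}V_{jh}|$ at zero are
$$
\sum_{a\le h}v_{ja}'Tv_{ja}
\qquad\text{and}\qquad
\sum_{a\le h<b\le p}(v_{ja}'Tv_{jb})^2.
$$
The sums over $h$ telescope and give (6). Since the base point is arbitrary, concavity follows.

The derivative of the negative log-likelihood of the full data is $\operatorname{tr}[T(W-nI)]/2$. Its conditional expectation is $\ell'(0)$, so $M=E[W\mid\underline P]$. Taking $T=I$ and using scale invariance gives $\operatorname{tr}M=np$. ∎

## 4. The Fisher Information of a Principal Subspace

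We return to a single cut at $k$. Let $\Pi$ be the orthogonal projector onto $A^{1/2}P$, which is the range of $M_1$. Write $[K,T]=KT-TK$. In an eigenbasis of $K$,
$$
\|[K,T]\|^2=\sum_{a,b}(\mu_a-\mu_b)^2(v_a'Tv_b)^2. \tag{7}
$$
The positive eigenvalues of $M_1$ are at least $\nu$, by (5). Thus Theorem 3.3 gives, for every symmetric $T$,
$$
4\,\mathcal I_\Sigma(T)\ \ge\ E\{Q(M_1,T)+Q(M_2,T)\}\ \ge\ \nu\,E\|[\Pi,T]\|^2. \tag{8}
$$
This alone is not a uniform bound, since $\Pi$ might nearly commute with $T$. We obtain one by estimating $E\|[M,T]\|^2$ from both sides.

### 4.1. The commutator from below

Let $\operatorname{tr}T=0$, and choose coordinates in which $T=\operatorname{diag}(\tau_1,\dots,\tau_p)$. For $i\ne j$, put $T^{ij}=e_ie_j'+e_je_i'$. By (6), the derivative $\ell'(0)$ in the direction $T^{ij}$ is the entry $M_{ij}$. Applying (8) in this direction gives
$$
EM_{ij}^2\ge\frac\nu4E\|[\Pi,T^{ij}]\|^2
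=\frac\nu2E\bigl\{\Pi_{ii}(1-\Pi_{jj})+\Pi_{jj}(1-\Pi_{ii})-2\Pi_{ij}^2\bigr\}.
$$
Multiply by $(\tau_i-\tau_j)^2$ and sum over ordered pairs to obtain
$$
E\|[M,T]\|^2\ge\nu\,E\sum_{i,j}(\tau_i-\tau_j)^2\Pi_{ii}(1-\Pi_{jj})-\nu\,E\|[\Pi,T]\|^2.
$$
Since $\operatorname{tr}\Pi=k$ and $\sum_i\tau_i=0$, the double sum equals
$$
m\sum_i\tau_i^2\Pi_{ii}+k\sum_i\tau_i^2(1-\Pi_{ii})+2\Bigl(\sum_i\tau_i\Pi_{ii}\Bigr)^2.
$$
This is at least $\kappa\|T\|^2$ for every value of $\Pi$. Applying (8) again, now in the direction $T$, yields
$$
E\|[M,T]\|^2\ge\nu\kappa\|T\|^2-4\,\mathcal I_\Sigma(T). \tag{9}
$$

### 4.2. The commutator from above

Put $\varphi(y)=y(y-25\nu)_+$. This function is convex and nondecreasing on $[0,\infty)$, and $y^2\le25\nu y+\varphi(y)$. Both $M_1$ and $M_2$ are positive semidefinite, and $\|M_2\|_{\rm op}\le\nu$ by (5). Hence (7) gives
$$
\|[M_1,T]\|^2\le25\nu\,Q(M_1,T)+\varphi(\|M_1\|_{\rm op})\|T\|^2,\qquad
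\|[M_2,T]\|^2\le\nu\,Q(M_2,T).
$$
Because $0\le M_1\le M=E[W\mid P]$, Jensen's inequality gives
$$
E\varphi(\|M_1\|_{\rm op})\le E\varphi(\|W\|_{\rm op}).
$$

By [6, Theorem II.13],
$$
\Pr\{\|W\|_{\rm op}^{1/2}>\sqrt n+\sqrt p+t\}\le e^{-t^2/2},\qquad t>0.
$$
Since $\nu\ge\max(n,p)\ge2$ and $\varphi'(y)\le2y$, it follows that
$$
\begin{aligned}
E\varphi(\|W\|_{\rm op})
&\le\int_{3\sqrt\nu}^\infty4(2\sqrt\nu+t)^3e^{-t^2/2}\,dt\\
&\le4(5/3)^3(9\nu+2)e^{-9\nu/2}\le80(5/3)^3e^{-9}<0.05.
\end{aligned}
$$
Combining these bounds with (8) and the inequality $\|Y+Z\|^2\le\frac{26}{25}\|Y\|^2+26\|Z\|^2$, we find
$$
E\|[M,T]\|^2\le104\,\nu\,\mathcal I_\Sigma(T)+0.052\,\|T\|^2. \tag{10}
$$

### 4.3. The uniform bound and its sharpness

**Theorem 4.1 (Uniform information bound).** *Let $1\le k<p$ and $n\ge k$. For every positive definite $\Sigma$ and every symmetric $T$ with $\operatorname{tr}T=0$,*
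$$
\mathcal I_\Sigma(T)\ge\frac{\min(k,p-k)}{110}\,\|T\|^2.
$$
*For each $n$, $p$ and $k$, the infimum of $\mathcal I_\Sigma(T)/\|T\|^2$ over such $\Sigma$ and $T\ne0$ is at most $\min(k,p-k)$.*

*Proof.* Inequalities (9) and (10) give
$$
(\kappa-0.052/\nu)\|T\|^2\le(104+4/\nu)\,\mathcal I_\Sigma(T).
$$
Since $\nu\ge2$ and $\kappa\ge1$, we obtain $0.974\,\kappa\|T\|^2\le106\,\mathcal I_\Sigma(T)$. This proves the lower bound.

For the upper bound we separate the two population blocks, in the spirit of Takemura and Sheena [13]. Take $\Sigma=\operatorname{diag}(\varepsilon^{-2}I_k,I_m)$, and let $\varepsilon\to0$ with $W$ fixed. Then
$$
\varepsilon^2S=\begin{pmatrix}W_{11}&\varepsilon W_{12}\\ \varepsilon W_{21}&\varepsilon^2W_{22}\end{pmatrix}.
$$
The block $W_{11}$ is almost surely invertible, so $P$ is the graph of $\varepsilon W_{21}W_{11}^{-1}+O(\varepsilon^2)$. Therefore $A_1\to0$ and $A_2\to I_m$, while $A^{1/2}P^\perp$ tends to the span of the last $m$ axes. Also, $\Pi$ tends to the projector $\Pi^0$ onto the columns of $\binom RG$, where
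$$
R=W_{11}^{1/2},\qquad G=W_{21}W_{11}^{-1/2}.
$$
The matrix $G$ is standard Gaussian and independent of $R$.

The nonnegative convex function $-\log\Theta$ tends to zero uniformly on the unit ball about $x$. Its gradient at $x$ therefore tends to zero, and
$$
M\to\nu\Pi^0+(n-k)\operatorname{diag}(0,I_m).
$$
Since $M\ge0$ and $\operatorname{tr}M=np$, bounded convergence gives
$$
\mathcal I_\Sigma(e_ie_i')\to\frac{\nu^2}4\operatorname{Var}\Pi^0_{ii}.
$$

Write $R^2=Z'Z$, with $Z$ an $n\times k$ standard Gaussian matrix independent of $G$. The lower block $G(Z'Z+G'G)^{-1}G'$ of $\Pi^0$ is a block of a uniform projector of rank $k$ in $\mathbb R^\nu$. Thus $\Pi^0_{pp}\sim\mathrm{Beta}(k/2,(\nu-k)/2)$, whose variance is at most $2k/\nu^2$.

The upper block $R(R^2+G'G)^{-1}R$ has the same eigenvalues as
$$
(Z'Z+G'G)^{-1/2}Z'Z\,(Z'Z+G'G)^{-1/2}.
$$
Both matrices are orthogonally invariant in law, so they have the same distribution. A diagonal entry of the latter is the squared norm of the first $n$ coordinates of a uniform unit vector in $\mathbb R^\nu$. Thus $\Pi^0_{11}\sim\mathrm{Beta}(n/2,m/2)$, whose variance is at most $2m/\nu^2$.

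For $i=1$ or $i=p$, the limiting information is consequently at most $\kappa/2$. By scale invariance, the traceless direction $T=e_ie_i'-I/p$ has the same information. Finally, $\|T\|^2=1-1/p\ge1/2$. ∎

The constant $110$ has not been optimized. The frame $h_1,\dots,h_k$ determines every smaller principal subspace, so its information in a traceless direction is at least $\min(k,\lfloor p/2\rfloor)\|T\|^2/110$.

**Corollary 4.2 (Identifiability).** *The law of $P$ determines the shape of $\Sigma$. In particular, so does the law of the first sample eigenvector.*

*Proof.* Join two distinct shapes $\Sigma_0$ and $\Sigma_1$ by (1). The Kullback–Leibler divergence $K(t)=E_{\Sigma_0}\{\ell(t)-\ell(0)\}$ is convex by Theorem 3.3. It satisfies $K(0)=K'(0)=0$, and $K''(0)>0$ by Theorem 4.1. Hence $K(1)>0$. ∎

## 5. Maximum Likelihood from Several Principal Subspaces

Suppose that $N$ independent samples of size $n$ are reduced to their principal subspaces $P_1,\dots,P_N$. We maximize
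$$
\mathcal L(\Sigma)=\sum_{i=1}^N\log g(P_i;\Sigma)\qquad\text{subject to }|\Sigma|=1.
$$
By Theorem 3.3, every stationary point is a global maximizer.

### 5.1. The likelihood at infinity

**Lemma 5.1.** *Let $a_1,\dots,a_m$ be the eigenvalues of $A_2$. Then*
$$
g(P;\Sigma)\asymp|A|^{n/2}|A_1|^{-\nu/2}\prod_{b=1}^m\max(a_b,\|A_1\|_{\rm op})^{-(n-k)/2},
$$
*where the ratio of the two sides lies between positive constants depending only on $n$, $p$ and $k$.*

*Proof.* For $n=k$ we have $\Theta=1$, so assume $n>k$. By scale invariance, take $\|A_1\|_{\rm op}=1$, and choose bases in which $A_1$ and $A_2$ are diagonal. By (3), it suffices to show that
$$
\Theta\asymp\prod_b\min(1,a_b)^{(n-k)/2}.
$$
The diagonal entries of $S_2$ are independent with laws $\chi^2_{n-k}/a_b$, and
$$
\Pr\{\chi^2_{n-k}\le y\}\asymp\min(1,y)^{(n-k)/2}.
$$

Since $A_1^{-1}\ge I$, the probability that $\lambda_{\min}(S_1)\ge2m$ is bounded below. If, in addition, every diagonal entry of $S_2$ is at most one, then $\lambda_{\max}(S_2)\le m$ and $\Omega\ge2^{-km}$. This gives the lower bound.

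One diagonal entry $\xi$ of $S_1$ has law $\chi^2_\nu$. If $\Omega>0$, then every diagonal entry of $S_2$ is at most $\lambda_{\min}(S_1)\le\xi$. Condition on $\xi$ and use $\min(1,a_b\xi)\le(1+\xi)\min(1,a_b)$ to obtain the upper bound. ∎

Let $T$ have distinct eigenvalues $\tau_1>\dots>\tau_q$, and let $F_j$ be the sum of its first $j$ eigenspaces. We claim that
$$
\log g(P;e^{tT})=\frac t2\sum_{j<q}(\tau_j-\tau_{j+1})\,\delta(P,F_j)+O(1),\qquad t\to\infty. \tag{11}
$$

By scale invariance, assume $\tau_q=0$. Choose a basis $b_1,\dots,b_k$ of $P$ adapted to the subspaces $P\cap F_j$. Put $\alpha_a=\tau_j$ for the least $j$ with $b_a\in F_j$. The vectors $e^{t\alpha_a/2}e^{-tT/2}b_a$ converge to linearly independent vectors. Thus, for $A=e^{-tT}$, the log-eigenvalues of $A_1$ are $-t\alpha_a+O(1)$, and
$$
\#\{a:\alpha_a\ge\tau_j\}=\dim(P\cap F_j).
$$
Define $\beta_1,\dots,\beta_m$ in the same way for $P^\perp$. Lemma 5.1 gives
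$$
2\log g(P;e^{tT})=t\Bigl\{-n\operatorname{tr}T+\nu\sum_a\alpha_a+(n-k)\sum_b\min\bigl(\beta_b,\min_a\alpha_a\bigr)\Bigr\}+O(1).
$$
The number of terms in the last sum that are at least $\tau_j$ is $(\dim F_j-k)\mathbf 1\{P\subset F_j\}$. Summation by parts proves (11).

### 5.2. Existence and uniqueness

As in [3], concavity reduces existence to the signs of the slopes at infinity.

**Theorem 5.2 (Existence criterion).** *The function $\mathcal L$ has exactly one maximizer of determinant one if and only if*
$$
\sum_{i=1}^N\delta(P_i,F)<0\qquad\text{for every subspace }0\ne F\ne\mathbb R^p. \tag{12}
$$

*Proof.* Under (12), formula (11) shows that $\mathcal L(e^{tT})\to-\infty$ for every nonzero traceless $T$. Suppose that $\{\mathcal L\ge\mathcal L(I)\}$ were unbounded in the affine invariant metric. By concavity, it would contain arbitrarily long geodesic segments starting at $I$. Passing to a limit of their directions, it would contain a whole ray, which is impossible.

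This set is therefore compact, and a maximizer exists. If there were two, $\mathcal L$ would be constant on the segment joining them. By analyticity, it would be constant on the whole geodesic, contradicting compactness.

Conversely, suppose that the maximizer is unique. The maximum of $\mathcal L$ on the unit geodesic sphere about it is strictly smaller than the global maximum. By concavity, $\mathcal L$ decreases at least linearly with distance outside this sphere. Apply (11) with $T$ equal to the traceless part of the projector onto $F$. This gives (12). ∎

**Corollary 5.3.**

1. *If $N>p^2/(km)$, the estimate almost surely exists and is unique, for every $n\ge k$.*
2. *If $k=1$ and $n\ge2$, this holds if and only if $N\ge p$.*
3. *If $n\ge Nkm$, the estimate exists uniquely if and only if the $P_i$ span $\mathbb R^p$ and have zero intersection.*

*Proof.* Put $d=\dim F$ and $r=\dim(P\cap F)$. Then
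$$
\delta(P,F)-(pr-kd)=(n-k)\bigl[r-d+(d-k)\mathbf 1\{P\subset F\}\bigr]\le0.
$$
By [3, Corollary 1 and Theorem 3], almost every sample of size $N>p^2/(km)$ satisfies $p\sum_i\dim(P_i\cap F)<Nkd$ for all $0\ne F\ne\mathbb R^p$. This proves the first assertion.

For $k=1$, the weight is $p-d$ when $P\subset F$, and $-nd$ otherwise. If $N<p$, the span of the lines violates (12). If $N\ge p$, then almost surely every proper subspace of dimension $d$ contains at most $d$ of the lines. The sum in (12) is then at most $d(p-d)-nd(N-d)<0$.

For the third assertion, the weight is $md$ if $F\subset P$, and $k(p-d)$ if $P\subset F$. Both values lie in $(0,km]$. In every other case,
$$
\delta(P,F)=mr-n(d-r)\le m(k-1)-n.
$$
When $n\ge Nkm$, one such term makes the sum negative. Thus (12) fails exactly when some $F$ contains every $P_i$ or is contained in every $P_i$. ∎

### 5.3. Accuracy of the estimate

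**Corollary 5.4.** *Fix $n$, $p$, $k$ and a true shape $\Sigma$, and let $\widehat\Sigma_N$ maximize $\mathcal L$. As $N\to\infty$,*
$$
\sqrt N\,\log\bigl(\Sigma^{-1/2}\widehat\Sigma_N\Sigma^{-1/2}\bigr)
$$
*converges in law to a centered Gaussian traceless symmetric matrix $\Xi$. For every symmetric $T$,*
$$
\operatorname{Var}\operatorname{tr}(T\Xi)\le\frac{110}{\kappa}\|T\|^2,
\qquad\text{and}\qquad
E\|\Xi\|^2\le\frac{55(p-1)(p+2)}{\kappa}.
$$

*Proof.* The density is smooth and positive on a compact sample space, and the information is nonsingular by Theorem 4.1. Classical likelihood theory [15, Theorems 5.41 and 5.42] gives a consistent sequence of stationary points that is asymptotically normal, with covariance the inverse information. By Theorem 3.3 and Corollary 5.3, these points equal $\widehat\Sigma_N$ with probability tending to one.

Theorem 4.1 bounds the inverse information by $110/\kappa$ times the identity on the space of traceless symmetric matrices. This space has dimension $(p-1)(p+2)/2$. ∎

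These bounds involve neither $n$ nor $\Sigma$. They concern the limiting law, and we do not claim that the convergence is uniform. In this sense, $N$ principal subspaces estimate every feature of the shape at least as accurately as $N\kappa/55$ complete Gaussian observations.
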